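\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ME}{\mathcal{M}^{\#}_E}
\newcommand{\Cay}{\mathcal{C}}
\newcommand{\CE}{\mathcal{C}_E}
\newcommand{\Tree}{\mathcal{T}}
\newcommand{\val}[1]{\overline{#1}}
\newcommand{\hgt}{\mathrm{ht}}

\title{Hyperbolic Groups and Chain Logic with Synchronization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the finitely generated groups whose Cayley graph has a decidable theory in chain logic with the equal-level relation. Here set quantifiers range over subsets of geodesic paths from the identity, and two vertices are on the same level if they have the same distance from the identity. The theory is decidable if and only if the group is word-hyperbolic. Over every other finitely generated group, the logic defines all second-order definable relations and interprets second-order arithmetic. The proof uses a strengthening of Papasoglu's thin-bigon criterion.

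We also treat infinite alphabets formed from finitely many finitely generated subgroups, and expand the tree iteration of such an alphabet by a relation that compares geodesics. Under the properness condition from the definition of relative hyperbolicity, the chain theory of this structure is decidable exactly when the group is hyperbolic relative to the subgroups and these have decidable first-order theories (with constants for generators).
\end{abstract}

\section{Introduction}\label{sec:intro}

Two classical results describe the decidable theories of Cayley graphs in group-theoretic terms. The first-order theory of the Cayley graph of a finitely generated group is decidable precisely when the word problem is. The monadic second-order theory (MSO-theory) is decidable precisely when the group is virtually free. Both equivalences were established by Kuske and Lohrey \cite{KL}, the second on the basis of the work of Muller and Schupp \cite{MS}. Thus decidability of MSO-logic confines a group to the large-scale geometry of a tree.

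Chain logic offers a different balance of expressive power. It quantifies only over subsets of paths, but it tolerates the ``equal-level relation'' $E$, which synchronizes paths and which makes MSO-logic undecidable on the binary tree. Thomas \cite{Th92} proved that chain logic with $E$ is decidable over regular trees. B\`es \cite{Bes} and Spelten, Thomas and Winter \cite{STW} extended this to weak tree iterations of infinite structures with decidable theories. On the two-dimensional grid, however, quantification over finite paths is already undecidable \cite{Th09}. One would like to know how far a structure may depart from a tree before synchronized chain logic becomes undecidable.

We answer this question for Cayley graphs. Let $G$ be a group with a finite generating set $X$ and word metric $d$. Consider the structure
$$\CE=(G,\preceq,(S_x)_{x\in X},E),$$
where $S_x(g,h)$ means $gx=h$, where $g\preceq h$ means that $g$ lies on a geodesic from $1$ to $h$, and where $E(g,h)$ means $d(1,g)=d(1,h)$. For a free group with a free basis, this is a regular tree with its usual order and equal-level relation. Our main result (Theorem~\ref{thm:main}) is the following.
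\begin{quote}
\emph{The chain theory of $\CE$ is decidable if and only if $G$ is hyperbolic in the sense of Gromov.}
\end{quote}
No finite presentation is assumed, and the generating set is arbitrary. The failure outside the hyperbolic groups is as strong as possible: chain logic with $E$ then defines every second-order definable relation on $G$ and interprets second-order arithmetic.

The decidability half follows readily from the automata for geodesics that go back to Cannon \cite{Can,ECH}. The substance of the theorem is the converse. The closest earlier results characterize hyperbolicity by the existence of automata or grammars. Papasoglu \cite{Pap} showed that a group is hyperbolic if all its geodesics form an automatic structure. Gilman \cite{Gil} gave a characterization by context-free multiplication tables, and Hughes, Nairne and Spriano \cite{HNS} gave one by regular languages of quasigeodesics. Such results do not yield undecidability, since a decidable theory may well define non-regular languages \cite{ER}. Any non-regular language does lead to undecidability under Boolean operations and rational transductions \cite{ZKL}. But transductions can move a word to other positions, whereas $E$ only compares equal positions.

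The proof has a geometric step and a logical step. A bigon is a pair of geodesics with common endpoints. By Papasoglu's criterion, a non-hyperbolic Cayley graph contains bigons of arbitrary width (whose endpoints may be midpoints of edges). To read a bigon with $E$ at a prescribed level, one has to attach to it a ``stem'', a common initial segment that keeps both sides geodesic. Geodesics in groups need not be extendable, so a given bigon may have no stem. We show that wide bigons with stems of any prescribed length nevertheless exist. In the logical step, we cut such a bigon at a wide place and use its final part as a pointer to the level where the two sides separated. By shortening the stem, we find pointers to each level from arbitrarily far away. An idea of Elgot and Rabin \cite{ER} then gives arithmetic.

Both steps work over infinite alphabets. We adjoin to $X$ all elements of finitely generated subgroups $H_1,\dots,H_k$ as letters, form the weak tree iteration of this alphabet with $E$, and add one relation that compares geodesics. If the Cayley graph for the enlarged alphabet is not hyperbolic, even the first-order theory of this tree structure is undecidable. If $G$ is hyperbolic relative to $H_1,\dots,H_k$, the chain theory is decidable exactly when the first-order theories of the $H_i$, with constants for generators, are. The automata in the latter result are related to known automatic structures for relatively hyperbolic groups \cite{Reb,AC,Dus}. The additional point is that their transitions are first-order definable in the subgroups.

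Finally, we show that both features of the logic are needed. There are non-hyperbolic groups whose theory becomes decidable when $E$ is dropped, or when chains are replaced by whole paths.

Section~\ref{sec:term} fixes the terminology, and Section~\ref{sec:bigons} contains the geometric argument. Decidability is proved in Section~\ref{sec:dec}. Undecidability and the two characterizations follow in Section~\ref{sec:undec}. Section~\ref{sec:weak} treats the weaker logics.

\section{Terminology}\label{sec:term}

Graphs are undirected and connected, and they may have infinite degree. We write $d$ for the graph distance. Paths are parametrized by intervals of integers. A path $\alpha$ is a \emph{geodesic} if $d(\alpha(s),\alpha(t))=|s-t|$ for all $s,t$. A graph is \emph{hyperbolic} if, for some $\delta$, each side of any geodesic triangle lies in the $\delta$-neighborhood of the other two. A finitely generated group is hyperbolic if its Cayley graph is. We use two standard facts \cite[Chapter III.H.1]{BH}.
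\begin{itemize}
\item[(H1)] A graph that embeds quasi-isometrically into a hyperbolic graph is hyperbolic.
\item[(H2)] For each hyperbolic graph there is a $K$ with the following property. If two geodesics $\alpha,\beta$ with domain $[0,n]$ satisfy $\alpha(0)=\beta(0)$ and $d(\alpha(n),\beta(n))\le2$, then $d(\alpha(t),\beta(t))\le K$ for all $t$.
\end{itemize}

Throughout, $G$ is a group with a finite generating set $X$. Finite groups are hyperbolic and pose no decision problem, so we take $G$ to be infinite. We assume that $X$ contains $1$ and is closed under inverses; this only adds definable relations to $\CE$. The structure $\CE$ without $E$ is denoted by $\Cay$.

A \emph{chain} is a set that is linearly ordered by $\preceq$. \emph{Chain logic} is MSO-logic with set quantifiers restricted to chains, and \emph{weak chain logic} restricts them to finite chains. A chain of $\Cay$ has at most one element on each level. Joining its successive elements by geodesics, we see that the chains are exactly the subsets of finite or infinite geodesics from $1$. A chain is finite if and only if it has an upper bound, so weak chain logic is a fragment of chain logic.

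\paragraph{Alphabets formed from subgroups.}
Fix finitely generated subgroups $H_1,\dots,H_k$ of $G$, where $k\ge0$, and form the disjoint union
$$A=X\sqcup H_1\sqcup\dots\sqcup H_k .$$
All results on $\CE$ use only the case $k=0$. A word $w=w(0)\cdots w(n-1)\in A^*$ has length $|w|=n$ and a value $\val w\in G$. We write $w[t]$ for its prefix of length $t$.

Let $\Gamma$ be the Cayley graph of $G$ with respect to $A$. From now on, distances between group elements are measured in $\Gamma$, and $\|g\|=d(1,g)$. The word $w$ labels the path $t\mapsto\val{w[t]}$. It is \emph{geodesic} if $\|\val w\|=|w|$.

By a \emph{coset} we mean a set $gH_i$ together with the index $i$. An edge that starts at $g$ and is labelled by a letter from $H_i$ \emph{belongs} to this coset. The \emph{level} of a coset is the least value of $\|\cdot\|$ on it. Since any two elements of a coset are adjacent, $\|\cdot\|$ takes only the values $\ell$ and $\ell+1$ on a coset of level $\ell$.

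Let $B_i(n)$ be the set of those $h\in H_i$ that can be reached from $1$ by a path of length at most $n$ with no edge belonging to the coset $H_i$. The \emph{properness condition} is
\begin{itemize}
\item[(P)] all sets $B_i(n)$ are finite.
\end{itemize}
The group $G$ is \emph{hyperbolic relative to} $H_1,\dots,H_k$ if $\Gamma$ is hyperbolic and (P) holds. This agrees with the other usual definitions \cite[Proposition 4.28]{DGO}. For $k=0$, condition (P) is empty.

\paragraph{Tree iteration.}
The alphabet structure $\M$ has domain $A$. Its relations are equality, the sets $H_i$, the graph of multiplication in each $H_i$, and singleton predicates for the letters of $X$ and for finitely many generators of each $H_i$. Every letter is first-order definable in $\M$. The first-order theory of $\M$ is decidable if and only if this holds for each $H_i$ with constants for its generators.

We use the weak tree iteration with equal-level relation in the version of B\`es:
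$$\ME=(A^*,\preceq,E,(R^*)_R).$$
Here $\preceq$ is the prefix order, $E$ is equality of length, and $R$ ranges over the relations of $\M$. The relation $R^*$ holds of nonempty words of equal length whose last letters satisfy $R$. (In \cite{STW}, $R^*$ is restricted to siblings.)

\begin{proposition}[B\`es {\cite[Sections 3 and 5]{Bes}}]\label{prop:bes}
If the first-order theory of $\M$ is decidable, then so is the chain theory of $\ME$.
\end{proposition}

First-order formulas over $\ME$ can speak about \emph{levels}, that is, natural numbers represented by words of the corresponding length. They can quantify over finite sets of levels, represented by the positions of the letter $1\in X$ in a word. They can also apply any formula of $\M$ to the letters that several words carry at a common position.

\paragraph{Comparing geodesics.}
To compare geodesics with adjacent endpoints, we allow one extra letter. A word is \emph{tight} if it is empty or has the form $ua$ with $a\in A$, where $u$ is geodesic and, in case $a\in H_i$, the coset $\val uH_i$ has level $|u|$. For $k=0$, a nonempty tight word is just a geodesic word followed by a letter. Put
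$$w\approx w'\quad\text{iff}\quad w,w'\text{ are tight, }|w|=|w'|\text{ and }\val w=\val{w'},$$
and let $\Tree=(\ME,\approx)$. We record two properties.
\begin{itemize}
\item[(T1)] Geodesic words are tight, and hence prefixes of tight words are tight. If the step from time $t$ to time $t+1$ on the path of a tight word belongs to a coset, this coset has level $t$.
\item[(T2)] If $bw\approx bw'$ for a letter $b$, then $w\approx w'$.
\end{itemize}
To see both, suppose $a\in H_i$ and $\val uH_i$ contains an element $g$ with $\|g\|<|u|$. Then $\|\val{ua}\|\le|u|$, so $ua$ is not geodesic; this gives (T1). Also $\|\val bg\|<|bu|$, so $bua$ is not tight. Since suffixes of geodesic words are geodesic, suffixes of tight words are therefore tight; this gives (T2).

\section{Bigons with Stems}\label{sec:bigons}

An \emph{$m$-bigon} in a graph is a pair of geodesics $\alpha,\beta$ with domain $[0,n]$, where $n\ge m$, such that $\alpha(t)=\beta(t)$ for all $t\le m$ and for $t=n$. Its \emph{width} is the maximum of $d(\alpha(t),\beta(t))$. We first show that in a bipartite graph, a bound on the width of $m$-bigons for a single $m$ implies hyperbolicity. The case $m=0$ is Papasoglu's criterion \cite{Pap}. We then translate the result into a statement about $\approx$.

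\subsection{The bipartite case}

The first lemma says that two geodesics which run in parallel for a long time must come close. Its pigeonhole argument adapts an idea from \cite{Pap}.

\begin{lemma}\label{lem:strip}
Suppose that all $m$-bigons of a graph have width at most $K$. For each $C\in\N$ there is a $T\in\N$ such that the following holds. If $\alpha,\beta$ are geodesics with domain $[0,T]$ and $d(\alpha(t),\beta(t))\le C$ for all $t$, then some vertex of $\alpha$ is within distance $K$ of some vertex of $\beta$.
\end{lemma}

\begin{proof}
Let $T_0=0$, $T_{r+1}=m+2T_r+C$ and $T=T_{2C+1}$. For an interval $J=[i,j]\subseteq[0,T]$ put
$$f(J)=d(\alpha(i),\beta(j))-(j-i).$$
By the triangle inequality, $-C\le f(J)\le C$, and $J'\subseteq J$ implies $f(J')\ge f(J)$.

To an interval $J=[i,j]$ with $j-i=T_{r+1}$ we assign the two subintervals
$$J_1=[i_1,j_1]=[i+m,\;i+m+T_r],\qquad J_2=[i_2,j_2]=[j-T_r,\;j].$$
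Note that $i_2-j_1=C$. Start with $[0,T]$ and pass to one of the two subintervals as long as this strictly increases $f$. Since $f$ takes at most $2C+1$ values, there are at most $2C$ such steps. So we reach an interval $J$ with $f(J_1)=f(J_2)=f(J)$.

For $\nu=1,2$, let $\pi_\nu$ follow $\alpha$ from $\alpha(i)$ to $\alpha(i_\nu)$, then a geodesic to $\beta(j_\nu)$, and then $\beta$ to $\beta(j)$. Its length is $j-i+f(J_\nu)=d(\alpha(i),\beta(j))$. Thus $\pi_1,\pi_2$ are geodesics with the same endpoints. They share their first $m$ steps, so they form an $m$-bigon.

After $i_2-i$ steps, $\pi_2$ is at $\alpha(i_2)$. The path $\pi_1$ is then on $\beta$, because it reaches $\beta(j_1)$ after $j_1-i+f(J)\le i_2-i$ steps. The two vertices in question have distance at most $K$.
\end{proof}

We deduce hyperbolicity from a criterion of Masur and Schleimer, in the form given by Bowditch. It does not require finite degrees.

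\begin{proposition}[{\cite[Proposition 3.1]{Bow}}]\label{prop:bow}
Suppose that to all vertices $x,y$ of a connected graph there is assigned a connected subgraph $L(x,y)$ containing $x$ and $y$. Suppose that for some constant $c$:
\begin{enumerate}
\item for all $x,y,z$, the subgraph $L(x,y)$ lies in the $c$-neighborhood of $L(x,z)\cup L(z,y)$;
\item if $d(x,y)\le1$, then $L(x,y)$ has diameter at most $c$.
\end{enumerate}
Then the graph is hyperbolic.
\end{proposition}

\begin{theorem}\label{thm:stem}
Let $\Delta$ be a connected bipartite graph. If for some $m$ the $m$-bigons of $\Delta$ have bounded width, then $\Delta$ is hyperbolic.
\end{theorem}

\begin{proof}
Let $K\ge1$ bound the widths. Graphs of finite diameter are hyperbolic, so let the diameter be infinite.

We may assume that $\Delta$ contains an infinite geodesic $\rho$ with domain $\N$. For finite degrees this is K\"onig's Lemma. In general, choose geodesics $\rho_n$ of length $n$ from a fixed vertex and pass to a nonprincipal ultrapower of $\Delta$. Each condition $d(x,y)\le r$ is first-order. Hence $\Delta$ embeds isometrically into the ultrapower, and the classes of the sequences $(\rho_n(t))_{n\ge t}$ form an infinite geodesic in the component containing $\Delta$. The absence of odd cycles and the bound on $m$-bigons are expressed by one first-order sentence for each length, so this component inherits them. By (H1), it suffices to treat the component.

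\emph{Heights and rays.} For a vertex $x$, the integers $t-d(x,\rho(t))$ are nondecreasing in $t$ and bounded above by $d(x,\rho(0))$. Call their eventual value the \emph{height} $\hgt(x)$. We have $\hgt(\rho(t))=t$. Since $\Delta$ is bipartite, the heights of adjacent vertices differ by exactly $1$.

A \emph{ray from $x$} is a path $\gamma$ with domain $[\hgt(x),\infty)$ that starts at $x$ and satisfies $\gamma(t)=\rho(t)$ for all large $t$. One exists, because $d(x,\rho(t))=t-\hgt(x)$ for large $t$. The height must increase in every step of a ray, so $\hgt(\gamma(t))=t$ throughout. In particular, rays are geodesics, and each tail of a ray is a ray.

Two rays from the same vertex, read backwards from a sufficiently late time, form an $m$-bigon. So they are within distance $K$ at all times. If $x,y$ are adjacent and $\hgt(y)=\hgt(x)+1$, a ray from $y$ can be prolonged backwards to a ray from $x$. So rays from adjacent vertices are within distance $K$ whenever both are defined. Summing along a path, we obtain for all $n\ge1$ and all rays $\gamma,\gamma'$ from $x,y$:
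\begin{equation}\label{eq:rays}
d(x,y)\le n\quad\Longrightarrow\quad d(\gamma(t),\gamma'(t))\le Kn\ \text{ for all }t\ge\hgt(x)+n .
\end{equation}

\emph{Meeting times.} Choose a ray $\gamma_x$ from each vertex $x$. Let $\mu(x,y)$ be the least $t\ge\max(\hgt(x),\hgt(y))$ such that $d(\gamma_x(s),\gamma_y(s))\le K^2$ for all $s\ge t$. It exists because the rays eventually coincide. Take $T$ from Lemma~\ref{lem:strip} for $C=2K^2$. We claim that for all $x,y,z$,
\begin{equation}\label{eq:ultra}
\mu(x,y)\le t_0+T+K,\qquad\text{where }t_0=\max(\mu(x,z),\mu(z,y)).
\end{equation}
Indeed, $d(\gamma_x(s),\gamma_y(s))\le2K^2$ for $s\ge t_0$. Lemma~\ref{lem:strip} gives $i,j\in[t_0,t_0+T]$ with $d(\gamma_x(i),\gamma_y(j))\le K$. Apply \eqref{eq:rays} with $n=K$ to the tails from these two vertices. It shows $d(\gamma_x(s),\gamma_y(s))\le K^2$ for all $s\ge i+K$, which proves \eqref{eq:ultra}.

\emph{The subgraphs $L(x,y)$.} Let $L(x,y)$ consist of $\gamma_x$ and $\gamma_y$ up to time $\mu(x,y)$, together with a geodesic between the two endpoints. This geodesic has length at most $K^2$.

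If $d(x,y)\le1$, then \eqref{eq:rays} gives $\mu(x,y)\le\min(\hgt(x),\hgt(y))+1$. So $L(x,y)$ has diameter at most $K^2+2$.

Now let $x,y,z$ be arbitrary, and consider a vertex $\gamma_x(t)$ with $t\le t_0$. If $t\le\mu(x,z)$, it lies in $L(x,z)$. Otherwise $\mu(x,z)<t\le\mu(z,y)$, and it is within distance $K^2$ of $\gamma_z(t)\in L(z,y)$. The symmetric statement holds for $\gamma_y(t)$. By \eqref{eq:ultra}, every vertex of $L(x,y)$ is within distance $K^2+T+K$ of some $\gamma_x(t)$ or $\gamma_y(t)$ with $t\le t_0$. Hence Proposition~\ref{prop:bow} applies with $c=2K^2+T+K$.
\end{proof}

\subsection{Cayley graphs}

\begin{proposition}\label{prop:wide}
Suppose $\Gamma$ is not hyperbolic. For all $m,N\in\N$ there are words $w\approx w'$ with a common prefix of length $m$ such that $d(\val{w[t]},\val{w'[t]})\ge N$ for some $t$.
\end{proposition}

\begin{proof}
Call the cosets and the sets $\{g,gx\}$ with $x\in X\setminus\{1\}$ \emph{blocks}. Let $\Delta$ be the bipartite graph whose vertices are the group elements and the blocks, with each block joined to its members. Distances between group elements in $\Delta$ are twice those in $\Gamma$. By (H1), $\Delta$ is not hyperbolic.

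By Theorem~\ref{thm:stem}, $\Delta$ has a $(2m+1)$-bigon of width at least $2N+2$. If it starts at a block, delete its first step. After a left translation, we have a $2m$-bigon starting at $1$. Its vertices at even times form two geodesics in $\Gamma$. Label them by geodesic words $u,v$, choosing the same first $m$ letters. At some even time the two sides have distance at least $2N$ in $\Delta$. So $d(\val{u[t]},\val{v[t]})\ge N$ in $\Gamma$ for some $t$.

If the bigon ends at a group element, then $u\approx v$. Otherwise it ends, at time $2|u|+1$, at a block $Q$ that contains $\val u$ and $\val v$. Since its sides are geodesics, $\|g\|\ge|u|$ for all $g\in Q$. Choose a letter $a$ with $\val{ua}=\val v$, from $H_i$ if $Q$ is a coset of $H_i$ and from $X$ otherwise. Then $ua$ is tight, and $ua\approx v1$.
\end{proof}

\section{Hyperbolic and Relatively Hyperbolic Groups}\label{sec:dec}

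We now show that $\approx$ is definable in $\ME$ when $G$ is relatively hyperbolic. We follow the method of word differences \cite{Can,ECH}. The \emph{differences} of two words $w,w'$ of length $n$ are the group elements
$$g_t=\val{w[t]}^{\,-1}\,\val{w'[t]}\qquad(0\le t\le n).$$
They are determined by $g_0=1$ and $\val{w(t)}\,g_{t+1}=g_t\,\val{w'(t)}$. The first lemma is a synchronous form of Farb's bounded coset penetration \cite{Farb}. For $k=0$ it follows at once from (H2).

\begin{lemma}\label{lem:diff}
If $G$ is hyperbolic relative to $H_1,\dots,H_k$, there is a finite set $D\subseteq G$ that contains all differences of all pairs $w\approx w'$.
\end{lemma}

\begin{proof}
Let $\alpha,\beta$ be the paths of $w\approx w'$, of length $n\ge1$. Up to time $n-1$ they are geodesics whose endpoints have distance at most $2$. By (H2), we can join $\alpha(t)$ to $\beta(t)$ by a geodesic $\sigma_t$ of length at most $K$, where $K$ depends only on $\Gamma$. The paths $\sigma_0$ and $\sigma_n$ have no edges. For $0<t<n$ we have $\|\alpha(t)\|=t$. So any coset to which an edge of $\sigma_t$ belongs has its level in $[t-K-1,t+K]$.

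Let $e$ be an edge of $\sigma_t$ that belongs to a coset $Q=gH_i$ of level $\ell$. Put $r=2K+2$ and
$$s=\begin{cases}\max(0,t-r)&\text{if }\ell\ge t,\\ \min(n,t+r)&\text{if }\ell<t.\end{cases}$$
Consider the closed path formed by $\sigma_t$, $\sigma_s$ and the parts of $\alpha,\beta$ between the times $s$ and $t$. Its length is at most $2K+2r$.

We check that $e$ is its only edge belonging to $Q$. A geodesic has at most one edge in any coset, which settles $\sigma_t$. The path $\sigma_s$ has no edge in $Q$, since either $s\in\{0,n\}$ or the ranges of levels for $\sigma_s$ and $\sigma_t$ are disjoint. By (T1), $\alpha$ and $\beta$ can use an edge of $Q$ only in the step from $\ell$ to $\ell+1$, and this step does not lie between $s$ and $t$.

After translating the start of $e$ to $1$, we see that its label lies in $B_i(2K+2r)$. Thus every difference is a product of at most $K$ elements of the set $X\cup\bigcup_iB_i(2K+2r)$, which is finite by (P).
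\end{proof}

\begin{lemma}\label{lem:trans}
If {\rm(P)} holds, then for all $g,g'\in G$ the relation $\{(a,b)\in A^2\mid\val a\,g'=g\,\val b\}$ is first-order definable in $\M$.
\end{lemma}

\begin{proof}
Fix which of the sets $X,H_1,\dots,H_k$ contain $a$ and $b$. Then each of $a,b$ determines the other. Finite relations are definable, so we may assume $a\in H_i$ and $b\in H_j$.

Suppose $i=j$ and $g\in H_i$. Then there are no solutions unless $g'\in H_i$, and in that case the condition is an equation in $H_i$ with definable constants.

Otherwise $gH_j$ and $H_i$ are different cosets. Write $g$ and $g'^{-1}$ as words over $X$. The path from $1$ that reads $g$, then $b$, then $g'^{-1}$ ends at $\val a$ and has no edge belonging to the coset $H_i$. So $a\in B_i(n)$ for an $n$ depending only on $g,g'$, and there are finitely many solutions.
\end{proof}

\begin{proposition}\label{prop:def}
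If $G$ is hyperbolic relative to $H_1,\dots,H_k$, then $\approx$ is first-order definable in $\ME$. If, in addition, the first-order theory of $\M$ is decidable, then so is the chain theory of $\Tree$.
\end{proposition}

\begin{proof}
Take $D$ from Lemma~\ref{lem:diff}; it contains $1$. Write $w\sim w'$ if $w,w'$ have the same length and value and all their differences lie in $D$. This relation is definable. The formula guesses the differences, using one finite set of levels for each element of $D$. It checks each step by Lemma~\ref{lem:trans}, and it checks that the first and last differences are $1$. Clearly $w\sim w'$ implies $wz\sim w'z$ for every word $z$. The relation $\approx$ is the restriction of $\sim$ to tight words. So it remains to define tightness, and the following two statements do this.
\begin{enumerate}
\item For geodesic $u$, the coset $\val uH_i$ has level less than $|u|$ if and only if $u\sim vh$ for some word $v$ and some letter $h\in H_i$.
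\item A word $w$ is not geodesic if and only if $w\sim w'$ for some $w'$ that contains the letter $1\in X$, or a factor $x^{-1}x$ with $x\in X$, or two successive letters from the same $H_i$.
\end{enumerate}
In both statements the direction from right to left is immediate.

For the other direction of (1), let $v$ be a geodesic word for a shortest element of the coset. Then $|v|=|u|-1$, and $\val{vh}=\val u$ for some $h\in H_i$. The word $vh$ is geodesic, so $u\approx vh$ and hence $u\sim vh$.

For (2), write $w=uaz$, where $a$ is a letter, $u$ is geodesic and $ua$ is not. If $ua$ is not tight, then $a$ lies in some $H_i$, and (1) gives $w\sim vhaz$ with $h\in H_i$. If $ua$ is tight, let $v$ be a geodesic word for $\val{ua}$. Its length is $|u|$ or $|u|-1$. In the first case $ua\approx v1$, so $w\sim v1z$. In the second case tightness forces $a\in X$. Then $u\approx va^{-1}$, so $w\sim va^{-1}az$.

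The assertion on decidability now follows from Proposition~\ref{prop:bes}.
\end{proof}

For $k=0$ we can pass from the tree to the Cayley graph itself.

\begin{theorem}\label{thm:dec}
If $G$ is hyperbolic, the chain theory of $\CE$ is decidable.
\end{theorem}

\begin{proof}
Let $k=0$. Then $\M$ is finite, and the chain theory of $\Tree$ is decidable by Proposition~\ref{prop:def}. Represent group elements by geodesic words; these are the words $u$ with $u1\approx u1$. For geodesic $u,v$ we have
\begin{align*}
\val u=\val v&\iff u\approx v,\\
S_x(\val u,\val v)&\iff ux\approx v\ \text{ or }\ ux\approx v1\ \text{ or }\ u\approx vx^{-1},\\
\val u\preceq\val v&\iff u\text{ is a prefix of some }v'\approx v,\\
E(\val u,\val v)&\iff E(u,v).
\end{align*}
The chains of $\CE$ are exactly the sets of values of chains of geodesic words. So chain sentences over $\CE$ translate effectively into chain sentences over $\Tree$.
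\end{proof}

\section{Undecidability Results}\label{sec:undec}

We return to arbitrary $k$ and do not assume (P). A \emph{pointer} is a triple $(c,p,q)$, where $c\in\N$ and $p,q$ are nonempty words of equal length, such that
$$up\approx vq\quad\text{for some words }u,v\text{ of length }c.$$
Its \emph{target} is the greatest length of a common prefix of $u$ and $v$, taken over all such pairs $u,v$. We think of the pointer as stored on the positions $c,\dots,c+|p|-1$.

If $up\approx vq$, then $\val u^{\,-1}\val v=\val p\,\val q^{\,-1}$. Cancelling the common prefix of $u$ and $v$, we see that a pointer with target $m$ satisfies
\begin{equation}\label{eq:far}
2(c-m)\ge\|\val p\,\val q^{\,-1}\| .
\end{equation}

\begin{lemma}\label{lem:pointer}
Suppose $\Gamma$ is not hyperbolic. For all $m\ge0$ and $N\ge1$ there is a pointer $(c,p,q)$ with $c\ge N$ and target $m$.
\end{lemma}

\begin{proof}
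Proposition~\ref{prop:wide} gives words $up\approx vq$ with a common prefix of length $m$, such that $|u|=|v|$ and $d(\val u,\val v)\ge2N$. Since $\val u\ne\val v$, we have $|u|>m$, and $p,q$ are nonempty. So $(|u|,p,q)$ is a pointer with target at least $m$, and $\|\val p\,\val q^{\,-1}\|\ge2N$.

Keep $p,q$ fixed, and let $c$ be least such that $(c,p,q)$ is a pointer with target at least $m$. Suppose the target exceeds $m$. Then the two words witnessing it begin with the same letter. By (T2) we may delete this letter, and $(c-1,p,q)$ is a pointer with target at least $m$. This contradicts the choice of $c$. So the target is $m$, and \eqref{eq:far} gives $c\ge N$.
\end{proof}

Elgot and Rabin \cite{ER} obtained undecidability from a function on $\N$ that takes each value infinitely often. Pointers can play the role of such a function.

\begin{theorem}\label{thm:arith}
If $\Gamma$ is not hyperbolic, then addition and multiplication of levels are first-order definable in $\Tree$. In particular, the first-order theory of $\Tree$ is undecidable.
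\end{theorem}

\begin{proof}
A \emph{list} consists of two words $P,Q$ of equal length and a finite set of levels
$$c_1<e_1<c_2<e_2<\dots<c_r<e_r\le|P|.$$
We require that each $(c_j,p_j,q_j)$ is a pointer, where $p_j,q_j$ are the factors of $P,Q$ on the positions $c_j,\dots,e_j-1$. The list \emph{denotes} the sequence of the targets of these pointers.

Every finite sequence of natural numbers is denoted by a list. Indeed, by Lemma~\ref{lem:pointer} we can choose the pointers one after another, each stored beyond the end of the previous one. The unused positions of $P,Q$ are filled arbitrarily.

Lists can be decoded in first-order logic. The target of the $j$-th pointer is the greatest $m\le c_j$ for which there are words $w\approx w'$ of length $e_j$ such that
\begin{itemize}
\item $w(t)=w'(t)$ for all $t<m$, and
\item $w(t)=P(t)$ and $w'(t)=Q(t)$ whenever $c_j\le t<e_j$.
\end{itemize}
The existence of such an $m$ says that $(c_j,p_j,q_j)$ is a pointer. These conditions compare letters only at equal positions, so they are first-order in $\Tree$.

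Using auxiliary finite sets of levels, we can count modulo $6$ along $c_1,e_1,c_2,\dots$. Hence we can divide the denoted sequence into consecutive triples and express that a given triple occurs. Quantification over lists therefore gives quantification over all finite ternary relations on $\N$.

Now $x+y=z$ holds if and only if $(x,y,z)$ belongs to a finite relation $R$ in which every triple is either of the form $(a,0,a)$, or of the form $(a,b+1,c+1)$ with $(a,b,c)\in R$. Multiplication is defined in the same way, with the forms $(a,0,0)$ and $(a,b+1,c+a)$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
For a group $G$ with a finite generating set $X$, the following are equivalent:
\begin{enumerate}
\item $G$ is hyperbolic.
\item The chain theory of $\CE$ is decidable.
\item The weak chain theory of $\CE$ is decidable.
\end{enumerate}
If $G$ is not hyperbolic, then true first-order arithmetic reduces to the weak chain theory of $\CE$, and true second-order arithmetic reduces to its chain theory. In this case, every relation on $G$ that is definable in full second-order logic over $\CE$ is definable in chain logic over $\CE$.
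\end{theorem}

\begin{proof}
Theorem~\ref{thm:dec} shows that (1) implies (2), and clearly (2) implies (3). Suppose $G$ is not hyperbolic, and let $k=0$. We first simulate first-order logic over $\Tree$ in weak chain logic over $\CE$.

A level is represented by any of its elements. The order of levels is definable, since $\|g\|\le\|h\|$ if and only if $E(g,g')$ for some $g'\preceq h$. By K\"onig's Lemma there is an infinite geodesic from $1$. So every set of levels is the set of levels of some chain, and finite sets correspond to finite chains.

Represent a word $u\in X^*$ by the level $|u|$ and the finite sets $\{t<|u|\mid u(t)=x\}$ for $x\in X$. Equality of words and all relations of $\ME$ are then definable. So is the statement
\begin{equation}\label{eq:value}
\text{``$u$ is geodesic and $\val u=g$''}.
\end{equation}
It says that there is a finite chain with exactly one element $g_t$ on each level $t\le|u|$, such that $g_{|u|}=g$ and $S_{u(t)}(g_t,g_{t+1})$ for all $t<|u|$. For letters $a,b$, we have $ua\approx vb$ if and only if $u,v$ are geodesic of equal length and $\val ua=\val vb$. Thus $\approx$ is definable as well.

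By Theorem~\ref{thm:arith}, addition and multiplication of levels are definable in weak chain logic over $\CE$. This gives the reduction of first-order arithmetic, and so (3) implies (1). Chain logic quantifies over all sets of levels, which gives the reduction of second-order arithmetic.

For the last assertion, number the words over $X$ so that the length and the letters of a word are arithmetically definable from its number. Let $\nu(g)$ be the least number of a geodesic word for $g$. By \eqref{eq:value}, $\nu$ is a definable injection from $G$ into the levels. Using an arithmetical coding $\langle\,\cdot\,\rangle$ of tuples, represent a relation $R\subseteq G^n$ by the set of levels
$$\{\langle\nu(g_1),\dots,\nu(g_n)\rangle\mid(g_1,\dots,g_n)\in R\}.$$
Every second-order quantifier can then be replaced by a chain quantifier.
\end{proof}

Standard properties of hyperbolic groups \cite{BH} now transfer to the logic. Decidability of the chain theory of $\CE$ does not depend on the generating set, is invariant under quasi-isometry, and forces $G$ to be finitely presented.

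Over infinite alphabets we obtain the following counterpart.

\begin{theorem}\label{thm:rel}
Let $H_1,\dots,H_k$ be finitely generated subgroups of an infinite, finitely generated group $G$, and assume {\rm(P)}. The following are equivalent:
\begin{enumerate}
\item $G$ is hyperbolic relative to $H_1,\dots,H_k$, and each $H_i$, with constants for its generators, has a decidable first-order theory.
\item The chain theory of $\Tree$ is decidable.
\item The first-order theory of $\Tree$ is decidable.
\end{enumerate}
\end{theorem}

\begin{proof}
Proposition~\ref{prop:def} shows that (1) implies (2), and (2) implies (3). Assume (3). By Theorem~\ref{thm:arith}, $\Gamma$ is hyperbolic, which together with (P) is relative hyperbolicity. The words of length $1$ form a definable copy of $\M$, so the first-order theory of $\M$ is decidable.
\end{proof}

For example, the fundamental group of a hyperbolic knot complement is hyperbolic relative to a subgroup $\Z^2$ \cite{Farb}, but it is not hyperbolic. For every finite generating set, its structure $\CE$ has an undecidable chain theory. When the elements of $\Z^2$ are read as single letters, the chain theory of $\Tree$ is decidable.

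\section{Weaker Logics}\label{sec:weak}

Chain logic cannot be replaced by MSO-logic in Theorem~\ref{thm:main}. The Cayley graph of the free group of rank two contains a definable binary tree, on which MSO-logic with $E$ is undecidable (see \cite{STW}). We show that the two natural restrictions of the logic fail as well. The first example uses the well-known shape of geodesics in the lamplighter group \cite{CT}.

\begin{proposition}
There is a finitely generated non-hyperbolic group, with a finite generating set, for which the chain theory of $\Cay$ (without $E$) is decidable.
\end{proposition}

\begin{proof}
Take the lamplighter group $\Z_2\wr\Z$. It is not finitely presented, and hence not hyperbolic. Its elements are pairs $(F,p)$, where $F\subseteq\Z$ is a finite set of lit lamps and $p\in\Z$ is a position. The generators change the position by $\pm1$ or switch the lamp at the current position.

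Let $l$ and $r$ be the minimum and maximum of $F\cup\{0,p\}$. A word for $(F,p)$ in these generators is geodesic if and only if it switches each lamp of $F$ once, switches no other lamp, and follows a shortest walk from $0$ to $p$ that visits $l$ and $r$. The two candidates are $0\to l\to r\to p$ and $0\to r\to l\to p$, where each arrow is a monotone sweep. Their lengths are $2(r-l)-p$ and $2(r-l)+p$. So the sign of $p$ alone determines which is shortest.

Consequently every finite or infinite geodesic from $1$ consists of at most three sweeps. It is described by the ends of the sweeps and the three sets of lamps switched during them. A vertex on it is specified by a sweep, a position, and a bit saying whether a switch at that position has just been made. So a set of its vertices is described by six further subsets of $\Z$.

The group element at a specified vertex is MSO-definable in $(\Z,<,0)$ from these data. By the criterion above, so is the condition that all finite initial parts of the path are geodesic. Hence equality, the relations $S_x$ and $\preceq$, and quantification over chains all translate into MSO-logic over $(\Z,<,0)$. This theory is decidable by B\"uchi's theorem \cite{Bu}.
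\end{proof}

In \emph{path logic}, set quantifiers range only over maximal chains. The second example is a group with few geodesics, found by Bridson, Burillo, Elder and \v{S}uni\'c \cite{BBES}.

\begin{proposition}
There is a finitely generated non-hyperbolic group, with a finite generating set, for which the path theory of $\CE$ is decidable.
\end{proposition}

\begin{proof}
Let $G=\Z^2\rtimes\Z_2$, where the generator $b$ of $\Z_2$ exchanges the coordinates. It contains $\Z^2$, so it is not hyperbolic. Put $a=(1,0)$ and $X=\{1,a,a^{-1},b\}$. The element $(i,j)b^\epsilon$ has length $|i|+|j|+c$, where $c=1$ if $\epsilon=1$, $c=0$ if $\epsilon=j=0$, and $c=2$ otherwise. Thus multiplication and length, and with them all relations of $\CE$, are definable in Presburger arithmetic.

Every word for this element has at least $|i|+|j|$ letters $a^{\pm1}$. So a geodesic contains at most two letters $b$. Its label is $a^p$, $a^pba^q$ or $a^pba^qba^r$, where the last exponent may be $\pm\infty$. Hence the vertex sets of geodesics from $1$ form a Presburger-definable family with finitely many integer parameters. The maximal chains are the maximal members of this family. So the path theory reduces to Presburger arithmetic.
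\end{proof}

\section{Conclusion}

Decidability of a logic over Cayley graphs of finitely generated groups now describes three classes of groups. First-order logic corresponds to a decidable word problem, chain logic with the equal-level relation to hyperbolicity, and MSO-logic to virtual freeness. For synchronized chain logic there is no intermediate case: its theory is either decidable or at least as hard as second-order arithmetic.

Some questions remain. Theorem~\ref{thm:arith} holds without the properness condition, but we have not classified the structures $\Tree$ for which $\Gamma$ is hyperbolic and (P) fails. There, relations of the group can carry a letter from one level to the next, much as the clone predicate does in the strong tree iterations of \cite{STW}. It would also be interesting to know whether Theorem~\ref{thm:main} extends to unlabelled vertex-transitive graphs of finite degree. Theorem~\ref{thm:stem} applies to their subdivisions, but our way of storing pointers uses edge labels.

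\end{document}
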